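# Online Set Aggregation with a Binary Counter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrasco, Pruhs, Stein and Verschae gave a deterministic $O(\log n)$-competitive algorithm for the online *Set Aggregation Problem* with $n$ requests, monotone service costs, and waiting costs revealed on release. We give a short proof of this guarantee, in the same model, with a different algorithm and the explicit ratio $4(\lfloor\lg n\rfloor+1)$. The algorithm groups the requests with a binary counter and runs a known doubling strategy on each group. As in the original work, running time is not restricted. We also give a short proof of the matching lower bound for randomized algorithms.

**Keywords:** online algorithms, competitive analysis, set aggregation, doubling

## 1 Introduction

**Problem Statement:** The input to the *Set Aggregation Problem* [7] is a set $R$ of $n$ requests that appear in continuous time. Request $\rho$ is released at time $r_\rho\ge0$ and reveals a waiting cost function $w_\rho$ at that moment. This function takes values in $[0,\infty]$, is non-decreasing and left continuous, and tends to infinity. A request is *pending* from its release until it is first serviced. If that happens at time $t$, its waiting cost is $w_\rho(t)$. We write $W_t(S)=\sum_{\rho\in S}w_\rho(t)$.

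At any time, after seeing the requests released at that time, an algorithm may service one or more sets of released requests. Servicing $S$ costs $C(S)\ge 0$, where $C$ is monotone and time-invariant and $C(\emptyset)=0$. All requests must be serviced, and the goal is to minimize the sum of the service and waiting costs. We denote the offline optimum by OPT and assume that it is finite. In the *deadline version*, $w_\rho$ is zero up to a deadline and infinite afterwards.

**Most Relevant Background:** The main theorem of Carrasco, Pruhs, Stein and Verschae [7] is that a deterministic online algorithm can be $O(\log n)$-competitive. Their algorithm, RetrospectiveCover, maintains a stack of concurrent processes, each of which waits for a lower bound on the optimum to double. The analysis passes to so-called proactive schedules, bounds the service cost by an induction that uses Lagrange multipliers, and bounds the waiting cost by a second induction. They also give a construction for a matching lower bound.

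Azar and Touitou [2] later obtained ratios logarithmic in the number of requests within a framework for network design with delay. That framework uses request levels, investment counters and a charging scheme. It runs in polynomial time when a prize-collecting approximation algorithm is available.

Our algorithm combines two known ideas. One is the 4-competitive algorithm OnlDoubling of Bienkowski et al. [5, Section 6.2] for *single-phase* aggregation on trees, in which all requests are present at the start and the instance ends at an unknown time. The other is the logarithmic method of Bentley and Saxe [4], which makes a static data structure dynamic by rebuilding it on blocks whose sizes are powers of two.

**Our Results:** In Section 3 we give a deterministic algorithm, BinaryCover, whose cost is at most $4(\lfloor\lg n\rfloor+1)\,\mathrm{OPT}$. It does not know $n$ and, like RetrospectiveCover, evaluates $C$ only on sets of pending requests. This proves the upper bound of [7] at full generality. We replace their algorithm and make no claim about RetrospectiveCover itself.

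The idea is to divide the pending requests into groups according to the binary representation of the number of arrivals so far. A group receives no new members, and it is dissolved at an unknown time. It is therefore a single-phase instance, which doubling handles within a factor of 4. Groups at the same level of the counter involve disjoint requests and disjoint time intervals, so each level costs at most $4\,\mathrm{OPT}$. This reduction is our contribution. We prove everything that we use, including the doubling bound.

Section 2, which is independent of Section 3, shows that every randomized algorithm has ratio $\Omega(\log n)$. This holds in the deadline version, even if $C$ is known in advance. We borrow the nested lifetimes and hidden requests of the construction in [7], but change the costs. As we read it, that construction does not survive being made monotone (see Appendix A).

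**Further Background:** When service costs come from a rooted tree of depth $D$, set aggregation becomes the Multi-Level Aggregation Problem [5]. Ratio $O(D)$ is known for deadlines [6] and, more recently, for delays [1]. Lower bounds for set cover with deadlines or delay, in terms of the size of the set system, appear in [3, 9]. Ezra et al. [8] treat subadditive service costs when future waiting costs are not revealed.

## 2 The Lower Bound

**Instance Construction** Fix $h\ge2$ and let $N=2^h$. For each *level* $\ell=1,\dots,h$, divide $[0,N)$ into *windows* of length $2^\ell$. A window $[s,s+2^\ell)$ has $2^{\ell-1}$ *bundles* of $h$ requests each. These requests are released at time $s$ and have deadline $s+2^\ell-1$. In all there are $hN/2$ bundles and $n=h^2N/2$ requests.

One request in each bundle is *marked*, and the mark is disclosed at the midpoint of the bundle's window. Formally, the name of a request consists of its bundle, its position in that bundle, and a list. The list gives the marked position of every bundle whose midpoint is no later than the request's release. Let $\mathcal R$ be the finite set of all possible names.

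Call $S\subseteq\mathcal R$ *admissible* if any two of its requests from different bundles have strictly nested windows and satisfy the following. Let $b$ be the bundle with the larger window, and let $\rho$ be the request with the smaller window.

1. If the window of $\rho$ lies in the first half of that of $b$, then $S$ contains only one request of $b$.
2. If it lies in the second half, then $S$ contains no request of $b$ in the position that $\rho$ lists as marked.

Let $C(S)$ be the least number of admissible sets into which $S$ can be partitioned. Singletons are admissible, and so are subsets of admissible sets. Hence $C$ is finite and monotone. The algorithm may know $\mathcal R$ and $C$ in advance.

**Adversarial Strategy** The marks are chosen independently and uniformly at random.

**Competitiveness Analysis** We first show that $\mathrm{OPT}\le N$. Take the $i$-th bundle of the window $[s,s+2^\ell)$, where $0\le i<2^{\ell-1}$. Service its marked request at time $s+i$ and its other requests at time $s+2^{\ell-1}+i$. At each integer time this involves one bundle per level. A bundle in the first half of its window contributes one request, and a bundle in the second half contributes only unmarked requests. So each of the $N$ sets is admissible.

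Now consider a randomized online algorithm. We may assume that it meets all deadlines and services only pending requests. By splitting its services, we may also assume that each is a nonempty admissible set, so that its cost is the number $A$ of services. A service at time $t$ meets at most one bundle per level, and the windows of these bundles all contain $t$. The bundle with the smallest window is said to *lead* the service.

Let $Y_b$ be the set of requests of bundle $b$ that are serviced before its midpoint, in services that $b$ does not lead. By condition 1, each service adds at most one request to each $Y_b$. Hence $\sum_b|Y_b|\le hA$.

By condition 2, the marked request of $b$ can be serviced at or after the midpoint only if $b$ leads that service. So either $b$ leads some service, or its marked request is in $Y_b$. The set $Y_b$ is determined before the mark is disclosed, so the latter event has probability $\mathbb E|Y_b|/h$. Summing over all bundles,
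$$\frac{hN}{2}\le\sum_b\Pr[b\text{ leads some service}]+\sum_b\frac{\mathbb E|Y_b|}{h}\le 2\,\mathbb E[A].$$
Thus some fixed choice of marks forces expected cost at least $hN/4$. Since $n=h^22^{h-1}\le 4^h$, we have proved the following.

**Theorem 1.** *For every $h\ge2$ there is a monotone service cost function for which every randomized online algorithm, even one that knows this function, has expected cost at least $\frac{\lg n}{8}\,\mathrm{OPT}$ on some deadline instance with $n=h^22^{h-1}$ requests.*

## 3 The Upper Bound

Subsection 3.1 gives the lower bound on OPT that guides the algorithm. Subsection 3.2 describes the algorithm, and Subsection 3.3 bounds its cost.

### 3.1 Lower Bound on the Optimal Solution

We make three assumptions, each without loss of generality.

- *$C$ is subadditive.* Replace $C(S)$ by the least total cost of a partition of $S$. This preserves monotonicity and does not increase OPT. An algorithm obtains the new price by servicing the parts simultaneously. The new $C$ is finite, because $\mathrm{OPT}<\infty$ makes every singleton cost finite.
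- *$w_\rho(t)=0$ for $t\le r_\rho$.* Subtracting $w_\rho(r_\rho)$ from $w_\rho$ lowers the cost of all schedules by the same amount, which can only increase the ratio. We then extend $w_\rho$ by zero before $r_\rho$, and put $w_\rho(\infty)=\infty$.
- *$C(\{\rho\})>0$ for all $\rho$.* Any other request is serviced on release at no cost, and then ignored.

**Definition 1.** For a set $G$ of requests and $t\in[0,\infty]$, let
$$F_G(t)=\min_{S\subseteq G}\bigl(C(S)+W_t(G\setminus S)\bigr).$$

The function $F_G$ is a minimum of finitely many non-decreasing, left continuous functions, so it has both properties on $[0,\infty]$. Also $F_G(0)=0$ and $F_G(\infty)=C(G)$.

**Lemma 1.** *Let $G_1,G_2,\dots$ be disjoint sets of requests and let $[s_1,e_1),[s_2,e_2),\dots$ be disjoint time intervals, where $e_i=\infty$ is allowed. If no request of $G_i$ is released before $s_i$, then $\sum_iF_{G_i}(e_i)\le\mathrm{OPT}$.*

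*Proof.* Fix any feasible schedule, and let $S$ be the part of $G_i$ that it services before $e_i$. These requests are serviced during $[s_i,e_i)$. By monotonicity and subadditivity, the services in that interval cost at least $C(S)$. The other requests of $G_i$ have waiting cost at least $W_{e_i}(G_i\setminus S)$. The two amounts add up to at least $F_{G_i}(e_i)$, and no cost is counted for two values of $i$. ∎

### 3.2 Algorithm Design

The algorithm keeps the pending requests in *groups*. Each group follows the doubling plan of [5], which we now state for our setting.

Let $G\neq\emptyset$ be a group formed at time $a$. For each $k\in\mathbb Z$, let $t_k\in[0,\infty]$ be the last time at which $F_G$ is at most $2^k$. This time exists by left continuity. Let $S_k$ attain the minimum in $F_G(t_k)$. Then
$$t_{k-1}<t\iff 2^{k-1}<F_G(t),\tag{1}$$
$$C(S_k)+W_{t_k}(G\setminus S_k)\le2^k.\tag{2}$$

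> **Plan for $G$.** For each $k$ with $t_{k-1}<\infty$, service the pending requests of $S_k$ at time $\max(a,t_{k-1})$.

The plan can be computed at time $a$, using $C$ only on subsets of $G$. It has finitely many nonempty services, since $S_k=\emptyset$ when $2^k<\min_{\rho\in G}C(\{\rho\})$, and $t_{k-1}=\infty$ when $2^{k-1}\ge C(G)$. If it is never interrupted, it services all of $G$: for $k=\lceil\lg C(G)\rceil$ we have $t_{k-1}<t_k=\infty$, and so $S_k=G$. An empty group does nothing.

Number the requests $1,\dots,n$ in order of release, breaking ties arbitrarily, and put $r_m=\infty$ for $m>n$. The *level* of $m$ is the largest $j$ such that $2^j$ divides $m$.

> **BinaryCover.** When request $m$, of level $j$, is released:
>
> 1. Dissolve all remaining groups $G_{m'}$ with $m-2^j<m'<m$, and cancel their plans.
> 2. Form a group $G_m$ from the pending requests among $m-2^j+1,\dots,m$, and start its plan.
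>
> Releases at time $t$ are processed before the services planned for time $t$.

This is a binary counter. If $m$ has level $j$, then the requests strictly between $m$ and $m+2^j$ form groups only from requests later than $m$. Request $m+2^j$ has level greater than $j$, so it dissolves $G_m$ and takes over all of its pending members. Thus $G_m$ lives during $[r_m,r_{m+2^j})$, and every pending request always belongs to a live group. The groups that remain after the last release complete their plans, so the schedule is feasible.

### 3.3 Algorithm Analysis

We charge to a group that lives during $[a,e)$ the services made by its plan, and the waiting costs of those of its members that are serviced during $(a,e]$. This accounts for the whole cost of the algorithm. Indeed, a request serviced on release has no waiting cost, and a request serviced at a later time $t$ is charged to the group that held it just before $t$.

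**Lemma 2.** *A group $G$ that lives during $[a,e)$ is charged at most $4F_G(e)$.*

*Proof.* Call $k$ *reached* if $t_{k-1}<e$. The plan services $S_k$ only if $k$ is reached, and then pays at most $C(S_k)$ for it.

Suppose that $\rho\in G$ is serviced at time $t\in(a,e]$ and that $w_\rho(t)>0$. Every term in the minimum defining $F_G(t)$ is at least $C(\{\rho\})$ or at least $w_\rho(t)$, so $F_G(t)>0$. By (1), the integer $k=\lceil\lg F_G(t)\rceil$ satisfies $t_{k-1}<t\le t_k$. This $k$ is reached, and the plan serviced $S_k$ at time $\max(a,t_{k-1})<t$. Therefore $\rho\notin S_k$, and $w_\rho(t)$ is at most the contribution of $\rho$ to $W_{t_k}(G\setminus S_k)$.

By (2) and (1), the total charge is therefore at most
$$\sum_{k\text{ reached}}\bigl(C(S_k)+W_{t_k}(G\setminus S_k)\bigr)\le\sum_{k:\;2^{k-1}<F_G(e)}2^k\le4F_G(e).\qquad∎$$

**Theorem 2.** *For monotone service costs and waiting costs revealed on release, the deterministic online algorithm BinaryCover has cost at most $4(\lfloor\lg n\rfloor+1)\,\mathrm{OPT}$ on every instance with $n$ requests.*

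*Proof.* Fix a level $j\in\{0,\dots,\lfloor\lg n\rfloor\}$. The indices $m$ of level $j$ are spaced $2^{j+1}$ apart. Hence their groups $G_m$ are disjoint, and so are the intervals $[r_{m-2^j+1},\,r_{m+2^j})$. No member of $G_m$ is released before its interval begins. By Lemmas 2 and 1, these groups are together charged at most
$$4\sum_{m\text{ of level }j}F_{G_m}(r_{m+2^j})\le4\,\mathrm{OPT}.$$
Summing over the levels proves the theorem. ∎

## 4 Conclusion

The logarithm in the competitive ratio of set aggregation counts the levels of a binary counter, and each level is a collection of independent single-phase instances. Theorem 1 shows that no algorithm avoids this logarithm, but the constants in our two bounds differ. It would be interesting to find the optimal leading constant, and to learn whether randomization improves it.

## A The Earlier Lower Bound Instance

This appendix explains why Section 2 uses new costs. None of our proofs depends on it.

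In [7, Section 2], each node $x$ of a binary tree has a set $R_x$ of requests, one for each leaf below $x$. Half of them form a hidden set $U_x$. A set containing one request from each node of a root-to-leaf path costs 1, provided that it avoids $U_x$ wherever the path turns right at $x$. The costs are then made monotone by passing to $\min_{T\supseteq S}C(T)$.

After this step, the request at a leaf together with any one request from each ancestor where the path turns left costs at most 1. To see this, complete the set with a request of $R_x\setminus U_x$ at each right turn. An online algorithm can make two such services per leaf without knowing any $U_x$. It then finishes every internal node $x$ within the first half of its lifetime. The leaves have disjoint lifetimes, so the optimum pays at least 1 per leaf, and the ratio on this instance is at most 2.

The bundles of Section 2 prevent this. Servicing all the requests of a window during its first half, without its bundles leading any service, takes $h$ services per unit of time rather than two.
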